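# A Rational Matrix Has One Finite Set of MIR Multipliers for All Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixed-integer rounding (MIR) closure of a rational polyhedron is known to be a polyhedron. We show that, for a fixed rational constraint matrix, one finite set of multipliers describes the MIR closure for every real right-hand side. For an integral matrix with $n$ integer variables, split directions with entries at most $n\Delta$ in absolute value suffice. Here $\Delta$ is the largest absolute value of a subdeterminant involving exactly one integer column, and the bound is asymptotically tight. Among real matrices with linearly independent columns, we characterize those that admit such a finite set.

The same directions generate the split closure when each inequality is replaced by an arbitrary closed convex constraint on its left-hand side and on continuous variables of its own. We also prove that the split closure is finitely generated when the matrix is rational and the integer variables are confined to a strictly convex body. Finally, for two-stage systems with bounded block sizes and bounded integer entries, polynomially many inequalities describe the MIR closure.

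## 1 Introduction

Fix matrices $C$ and $A$ with $m$ rows, and for $b\in\mathbb R^m$ let
$$P(b)=\{(v,x)\in\mathbb R^l\times\mathbb R^n : Cv+Ax\ge b\}.$$
We regard $x$ as the vector of integer variables. A row vector $\mu\in\mathbb R^m$ is a *multiplier* if $\mu C=0$ and $\mu A\in\mathbb Z^n$, and we call $\mu A$ its *direction*. Each multiplier gives the MIR inequality
$$\mu^-(Cv+Ax-b)+r\,\mu Ax\ \ge\ r\lceil\mu b\rceil,\qquad r=\operatorname{fr}(\mu b). \tag{1}$$
Here $\operatorname{fr}(t)=t-\lfloor t\rfloor$, and $\mu^+,\mu^-\ge0$ are the positive and negative parts of $\mu$. The *MIR closure* consists of the points of $P(b)$ that satisfy all these inequalities. We ask whether finitely many multipliers, chosen before $b$ is known, are enough to describe it.

Nemhauser and Wolsey [13] showed that the MIR closure equals the split closure. Cook, Kannan and Schrijver [7] proved that it is a polyhedron when all data are rational. Further proofs are due to Andersen, Cornuéjols and Li [1], Vielma [16], Dash, Günlük and Lodi [10], and Averkov [3]. The closure has polynomial size in the plane [4]. Bhardwaj and Narayanan [5] recently showed that it can have exponentially many facets in dimension three, although separation takes polynomial time in fixed dimension. All these results assume a rational right-hand side.

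Our starting point is Theorem 13 of [10]. For a system of $m$ equations with integral $C$, $A$ and $b$, it bounds the necessary multipliers by $m\Psi$, where $\Psi$ is the largest absolute value of a subdeterminant of $C$. Their denominators are subdeterminants of $[C\ A\ b]$. For integral $b$ this already bounds the directions independently of $b$. If $b$ has denominator $q$, however, clearing it multiplies the bound on the directions by $q$, and for irrational $b$ the argument does not apply. The Chvátal closure has no such difficulty, since it is generated by Hilbert bases that depend only on the matrix [15].

We prove the corresponding statement for the MIR closure (Theorem 9). For a rational matrix, a finite union of Graver bases [12] describes the closure for every real $b$. In particular, the closure is always a polyhedron, and its number of facets is bounded in terms of the matrix alone. In the setting of [10], we remove $b$ from the denominators and replace $m\Psi$ by $\min\{m,n\}\Psi$ (Corollary 10). The theorem needs only a condition weaker than rationality of the matrix, and this condition is also necessary when the columns are linearly independent (Theorem 13).

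The proof also applies to convex sets. Theorem 9 covers constraints $z_i\ge\phi_i(c_iv+a_ix)$ with arbitrary closed convex functions $\phi_i$, and the generating directions do not depend on these functions. Dadush, Dey and Vielma proved that the split closure of a strictly convex body is finitely generated [9]. For the Chvátal closure they also treated the intersection of such a body with a rational polyhedron [8]. We prove finite generation of the split closure for these intersections (Theorem 15).

Several ingredients come from earlier work. The reduction to linearly independent rows is due to [1], and multipliers are decomposed within an orthant in both [10] and [16]. The step we add is Lemma 6. It shows that such a decomposition need not preserve the fractional part $r$, because the change in $r$ is controlled by the subadditivity of Gomory's mixed-integer function [11]. Our results concern the first closure only, and we do not claim that our set of multipliers is the smallest possible.

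Section 2 fixes notation, and Section 3 studies when a multiplier cuts off a point. Section 4 proves the main theorem and derives an exact separation model. Section 5 examines the sharpness of its bound and its hypothesis. Section 6 treats strictly convex bodies and two-stage systems.

## 2 MIR inequalities and split disjunctions

Let $B=[C\ A]$, with rows $(c_i,a_i)$. In Sections 2 and 3, $B$ is an arbitrary real matrix.

### 2.1 MIR inequalities in terms of slacks

Let $s=Cv+Ax-b$. A multiplier satisfies $\mu Ax=\mu s+\mu b$, so (1) is equivalent to
$$r\,\mu^+s+(1-r)\,\mu^-s\ \ge\ r(1-r). \tag{2}$$
The argument in [10] shortens a multiplier without decreasing the violation of its inequality. No argument of that kind can give a bound independent of $b$.

**Example 1** Let $q$ be a positive integer, and consider the system $v+x\ge 1/(2q)$, $v\ge0$. Its multipliers are $(k,-k)$ with $k\in\mathbb Z$. Both slacks vanish at $(v,x)=(0,1/(2q))$, so (2) is violated there by $r(1-r)$, where $r=\operatorname{fr}(k/(2q))$. Every most violated inequality therefore has $|k|\ge q$. Nevertheless, $k=1$ gives the mixed-integer hull.

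### 2.2 Split disjunctions and chords

Let $K$ be a closed convex set whose points $p$ have integer-constrained coordinates $x\in\mathbb R^n$ and possibly other coordinates. For $\pi\in\mathbb Z^n$, put
$$K^\pi=\bigcap_{\pi_0\in\mathbb Z}\operatorname{conv}\{p\in K:\pi x\le\pi_0\ \text{ or }\ \pi x\ge\pi_0+1\}.$$
These convex hulls are closed [3, Theorem 3.2]. The *split closure* of $K$ is $\bigcap_{\pi\in\mathbb Z^n}K^\pi$. A set $\Pi\subseteq\mathbb Z^n$ *generates* the split closure if the closure equals $K\cap\bigcap_{\pi\in\Pi}K^\pi$.

For $p\in K$ and $0<\tau<1$, define
$$D_\tau(K,p)=\{d : p-\tau d\in K,\ \ p+(1-\tau)d\in K\}.$$
This set is closed and convex, and contains $0$. We write $d_x$ for the $x$-part of $d$. The following test is standard; for polyhedra it is essentially the membership linear program of Bonami [6].

**Lemma 2** *Let $p\in K$ and $\tau=\operatorname{fr}(\pi x)$. If $\tau=0$, then $p\in K^\pi$. Otherwise, $p\in K^\pi$ if and only if $\pi d_x=1$ for some $d\in D_\tau(K,p)$.*

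**Proof** The point $p$ satisfies the disjunction unless $\tau>0$ and $\pi_0=\lfloor\pi x\rfloor$. In that case it lies in the convex hull exactly when it lies on a segment of $K$ joining the two sides. Such a segment can be shortened to end on the hyperplanes $\pi x=\pi_0$ and $\pi x=\pi_0+1$. Its endpoints are then $p-\tau d$ and $p+(1-\tau)d$ with $\pi d_x=1$. ∎

Gomory's mixed-integer function is
$$\psi_\tau(t)=\min\left\{\frac{\operatorname{fr}(t)}{\tau},\frac{1-\operatorname{fr}(t)}{1-\tau}\right\}
=\min_{k\in\mathbb Z}\ \max\left\{\frac{t-k}{\tau},\frac{k-t}{1-\tau}\right\}.$$
It is subadditive [11], since $y\mapsto\max\{y/\tau,-y/(1-\tau)\}$ is subadditive. For $0<\sigma,\tau<1$ we have
$$D_{1-\tau}(K,p)=-D_\tau(K,p),\qquad \psi_\tau(\sigma)\,D_\sigma(K,p)\subseteq D_\tau(K,p). \tag{3}$$
The equality is immediate. The inclusion follows from the convexity of $K$, because $\tau\psi_\tau(\sigma)\le\sigma$ and $(1-\tau)\psi_\tau(\sigma)\le1-\sigma$.

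### 2.3 Separable convex sets

We call $K$ *separable over $B$* if
$$K=\{(v,x,z^1,\dots,z^m) : (c_iv+a_ix,\ z^i)\in K_i\ \text{ for } i=1,\dots,m\},$$
where each $K_i\subseteq\mathbb R\times\mathbb R^{k_i}$ is closed and convex, $k_i\ge0$, and the variables $z^i$ are continuous. The polyhedron $P(b)$ is the case $K_i=[b_i,\infty)$. Epigraphs give the constraints $z_i\ge\phi_i(c_iv+a_ix)$. These include the constraints $z_i\ge|c_iv+a_ix-b_i|$ from which conic MIR cuts are derived [2].

## 3 Multipliers that cut off a point

Throughout this section, $K$ is separable over $B$ and $p=(v,x,z)$ is a point of $K$.

### 3.1 The weight of a multiplier

Let $p_i=(c_iv+a_ix,z^i)$. The recession cone of $D_\tau(K_i,p_i)$ is the lineality space of $K_i$, so $D_\tau(K_i,p_i)$ is the sum of a compact set and a subspace. Its projection onto the first coordinate is therefore a closed interval containing $0$. By (3), this interval has endpoints $-u_i(1-\tau)$ and $u_i(\tau)$ for a function $u_i:(0,1)\to[0,\infty]$. With the convention $0\cdot\infty=0$, define
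$$w_\tau(\mu)=\sum_{i=1}^m\big(\mu_i^+u_i(\tau)+\mu_i^-u_i(1-\tau)\big).$$
The inclusion in (3), applied to both endpoints of each interval, gives
$$w_\tau(\mu)\ \ge\ \psi_\tau(\sigma)\,w_\sigma(\mu)\qquad(0<\sigma,\tau<1). \tag{4}$$

**Definition 3** A multiplier $\mu$ *cuts* $p$ if $\tau=\operatorname{fr}(\mu Ax)$ is positive and $w_\tau(\mu)<1$. A vector in $\mathbb R^m$ is *basic* if the rows of $B$ indexed by its support are linearly independent.

**Lemma 4** *If a multiplier with direction $\pi$ cuts $p$, then $p\notin K^\pi$. Conversely, if $p\notin K^\pi$, then some basic multiplier with direction $\pi$ cuts $p$.*

**Proof** Either hypothesis implies that $\tau=\operatorname{fr}(\pi x)$ is positive. Each $z^i$ occurs in only one constraint. Hence $(d_v,d_x)$ extends to an element of $D_\tau(K,p)$ exactly when
$$-u_i(1-\tau)\ \le\ c_id_v+a_id_x\ \le\ u_i(\tau)\qquad(i=1,\dots,m).$$
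This system is satisfied by $0$. By Lemma 2, $p\notin K^\pi$ if and only if the maximum of $\pi d_x$ over it is less than $1$.

The dual linear program minimizes $\sum_i\big(y_iu_i(\tau)+y_i'u_i(1-\tau)\big)$ subject to $(y-y')B=(0,\pi)$ and $y,y'\ge0$. Variables belonging to infinite bounds are fixed at zero. Weak duality with $(y,y')=(\mu^+,\mu^-)$ gives the first statement.

For the second, take a basic optimal dual solution. Its positive variables correspond to linearly independent vectors $\pm(c_i,a_i)$. Thus $\mu=y-y'$ is basic, and $w_\tau(\mu)$ is the optimal value. ∎

For $K=P(b)$ we have $u_i(\tau)=s_i/\tau$, and so
$$w_\tau(\mu)=\frac{\mu^+s}{\tau}+\frac{\mu^-s}{1-\tau}\ \ge\ \sum_i|\mu_i|s_i. \tag{5}$$

**Lemma 5** *Let $K=P(b)$. A multiplier cuts $p\in P(b)$ if and only if $p$ violates its MIR inequality.*

**Proof** Put $\alpha=\mu^+s$, $\beta=\mu^-s$, $r=\operatorname{fr}(\mu b)$ and $\tau=\operatorname{fr}(\mu Ax)$. Then $\tau\equiv r+\alpha-\beta\pmod 1$.

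If (2) is violated, then $r>0$, $\alpha<1-r$ and $\beta<r$, so $0<r+\alpha-\beta<1$. If $\mu$ cuts $p$, then $\alpha<\tau$ and $\beta<1-\tau$, so $0<\tau-\alpha+\beta<1$. In either case $\tau=r+\alpha-\beta$ and $0<\tau<1$. Consequently
$$r(1-r)-r\alpha-(1-r)\beta\ =\ r(1-\tau)-\beta\ =\ \tau(1-\tau)\big(1-w_\tau(\mu)\big).$$
The left side is the violation of (2), which proves both implications. ∎

Lemmas 4 and 5 recover the equality of the MIR and split closures [13] for real data.

### 3.2 Conformal sums

Write $\mu'\sqsubseteq\mu$ if $\mu_i'\mu_i\ge0$ and $|\mu_i'|\le|\mu_i|$ for all $i$. A sum $\mu=\mu^1+\dots+\mu^k$ is *conformal* if $\mu^j\sqsubseteq\mu$ for all $j$.

**Lemma 6** *If a conformal sum of multipliers cuts $p$, then one of its terms cuts $p$.*

**Proof** Let $\mu=\sum_j\mu^j$ cut $p$, and put $\tau=\operatorname{fr}(\mu Ax)$. Suppose that no $\mu^j$ cuts $p$. We claim that
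$$w_\tau(\mu^j)\ge\psi_\tau(\mu^jAx)\qquad\text{for every }j.$$
Let $\sigma=\operatorname{fr}(\mu^jAx)$. If $\sigma=0$, the right side is zero. Otherwise $w_\sigma(\mu^j)\ge1$, and the claim follows from (4).

Positive and negative parts add in a conformal sum. Using this and the subadditivity of $\psi_\tau$, we obtain
$$w_\tau(\mu)=\sum_jw_\tau(\mu^j)\ \ge\ \sum_j\psi_\tau(\mu^jAx)\ \ge\ \psi_\tau(\mu Ax)=1.$$
This contradicts the assumption that $\mu$ cuts $p$. ∎

## 4 A finite set of multipliers for all right-hand sides

### 4.1 Circuits and irreducible multipliers

A *circuit* is a nonzero solution $\nu$ of $\nu C=0$ with inclusion-wise minimal support. It is determined by its support up to scaling.

**Definition 7** The matrix $B$ *has rational circuits* if, for every circuit $\nu$, the vector $\nu A$ is a real multiple of an integer vector. A nonzero basic multiplier $\mu$ is *irreducible* if the only multipliers $\mu'\sqsubseteq\mu$ are $0$ and $\mu$. We denote the set of irreducible multipliers by $G$.

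Every rational matrix has rational circuits, as does every real matrix with $n=1$. The multipliers supported on a given independent set of rows form a lattice, and $G$ is the union of the Graver bases of these lattices.

Let $\mathcal N$ be the finite set of circuits $\nu$ for which $\nu A$ is a nonzero primitive integer vector. Its elements are multipliers. Let $\gamma$ be the maximum of $\|\nu A\|_\infty$ over $\mathcal N$, with $\gamma=0$ if $\mathcal N$ is empty.

**Lemma 8** *Suppose that $B$ has rational circuits. Every basic vector $\mu$ with $\mu C=0$ is a conformal sum*
$$\mu=\theta_1\nu^1+\dots+\theta_k\nu^k,\qquad k\le n, \tag{6}$$
*where $\theta_j>0$ and the $\nu^j\in\mathcal N$ are linearly independent. If $\mu\in G$, then $\theta_j\le1$ for all $j$.*

**Proof** Consider the vectors $y$ with $yC=0$ whose support lies in that of $\mu$ and which satisfy $y_i\mu_i\ge0$ for all $i$. They form a pointed polyhedral cone whose extreme rays are spanned by circuits. By Carathéodory's theorem, $\mu$ is a positive combination of linearly independent circuits in this cone.

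As $\mu$ is basic, the map $y\mapsto yA$ is injective on the span of the cone. Hence there are at most $n$ of these circuits, and each has a nonzero image. Each can therefore be scaled by a positive factor to lie in $\mathcal N$.

If some $\theta_j>1$, then $\nu^j\sqsubseteq\mu$ and $\nu^j\ne\mu$, so $\mu\notin G$. ∎

### 4.2 The main theorem

For integral $B$, let $\Psi$ be the largest absolute value of a subdeterminant of $C$, counting the empty determinant as $1$. Let $\Delta$ be the largest absolute value of a subdeterminant of $B$ that uses exactly one column of $A$. If there are no continuous variables, $\Delta$ is the largest absolute value of an entry of $A$.

**Theorem 9** *Suppose that $B=[C\ A]$ has rational circuits. Then $G$ is finite, and the following statements hold.*

*(i) For every $b\in\mathbb R^m$, the MIR closure of $P(b)$ consists of the points of $P(b)$ that satisfy (1) for all $\mu\in G$. In particular, it is a polyhedron.*

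*(ii) The directions $\mu A$, $\mu\in G$, generate the split closure of every set that is separable over $B$.*

*(iii) If $B$ is integral and has rank $h$, then $|G|\le\binom mh(2n\Delta+1)^n$. Every $\mu\in G$ then satisfies*
$$\|\mu\|_\infty\le n\Psi,\qquad\|\mu A\|_\infty\le n\Delta,$$
*and its entries have a subdeterminant of $B$ as a common denominator.*

**Proof** By Lemma 8, each $\mu\in G$ satisfies $\|\mu A\|_\infty\le n\gamma$. Its support lies in a set of $h=\operatorname{rank}B$ independent rows, and this set together with $\mu A$ determines $\mu$. Thus $|G|\le\binom mh(2n\gamma+1)^n$.

Next, every nonzero basic multiplier $\mu$ is a conformal sum of elements of $G$. Indeed, the multipliers $\mu'\sqsubseteq\mu$ are determined by their directions, which are bounded integer vectors, so there are finitely many of them. If $\mu\notin G$, write $\mu=\mu'+(\mu-\mu')$ with $\mu'\ne0,\mu$, and apply induction on their number.

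Now let $K$ be separable over $B$, and let $p\in K$ lie outside the split closure. By Lemma 4, some basic multiplier cuts $p$. By the preceding paragraph and Lemma 6, some $\mu\in G$ cuts $p$. Lemma 4 gives $p\notin K^{\mu A}$, which proves (ii). If $K=P(b)$, Lemma 5 shows that $p$ violates the MIR inequality of $\mu$, which proves (i).

For (iii), let $\nu\in\mathcal N$ have support $S$. The rows of $C$ in $S$ have rank $|S|-1$. Choose $|S|-1$ columns on which they have this rank. The signed maximal minors of the resulting submatrix form an integral circuit $\tilde\nu$ with support $S$ and $\|\tilde\nu\|_\infty\le\Psi$. By Laplace expansion, each entry of $\tilde\nu A$ is, up to sign, a subdeterminant of $B$ using one column of $A$.

Since $\nu A$ is primitive, $\tilde\nu$ is an integer multiple of $\nu$. Hence $\|\nu\|_\infty\le\Psi$ and $\gamma\le\Delta$, and the bounds follow from Lemma 8. The claim about denominators is Cramer's rule applied to $\mu B=(0,\mu A)$ on the independent rows in the support of $\mu$. ∎

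### 4.3 Sets in equality form

We now state the result in the form used in [10].

**Corollary 10** *Let $C$ and $A$ be integral matrices with $m$ rows. There is a finite set $\Lambda\subseteq\mathbb Q^m$ such that, for every $b\in\mathbb R^m$, the MIR closure of $\{(v,x)\ge0:Cv+Ax=b\}$ is obtained by adding the inequalities*
$$(\lambda C)^+v+\big(r\lfloor\lambda A\rfloor+\min\{\operatorname{fr}(\lambda A),r\mathbf 1\}\big)x\ \ge\ r\lceil\lambda b\rceil,\qquad r=\operatorname{fr}(\lambda b), \tag{7}$$
*for $\lambda\in\Lambda$. Each $\lambda\in\Lambda$ satisfies $\|\lambda\|_\infty\le\min\{m,n\}\Psi$ and has a subdeterminant of $[C\ A]$ as a common denominator.*

**Proof** Write the set as $Cv+Ax\ge b$, $-Cv-Ax\ge-b$, $v\ge0$, $x\ge0$. Up to sign, this creates no new nonzero subdeterminants of $C$ or of $[C\ A]$. A multiplier of this system has the form $(\lambda^1,\lambda^2,-\lambda C,\pi-\lambda A)$, where $\lambda=\lambda^1-\lambda^2$ and $\pi\in\mathbb Z^n$. On the given set, (1) reads
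$$(\lambda C)^+v+\big((\lambda A-\pi)^++r\pi\big)x\ge r\lceil\lambda b\rceil.$$
For fixed $\lambda$, the coefficient of $x_j$ is minimized by rounding $(\lambda A)_j$ down or up to obtain $\pi_j$. This choice gives (7). Thus (7) is an MIR inequality and implies all others with the same $\lambda$. By Theorem 9, we may take for $\Lambda$ the vectors $\lambda$ of the irreducible multipliers.

It remains to bound $\lambda$. A circuit in (6) is either supported on a single row $x_j\ge0$, and so contributes nothing to $\lambda$, or vanishes on all such rows. A basic multiplier uses at most one copy of each equation. The circuits of the second kind in (6) are therefore linearly determined by their own vectors $\lambda\in\mathbb R^m$. Being independent, they number at most $\min\{m,n\}$, and each contributes at most $\Psi$ to $\|\lambda\|_\infty$. ∎

### 4.4 An exact separation model

The exact model in [10, Theorem 15] uses about $\log_2\Phi$ additional binary variables, where $\Phi$ is the least common multiple of the subdeterminants of $[C\ A\ b]$. Theorem 9 gives a model whose dimensions do not depend on $b$.

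**Corollary 11** *Let $B$ be integral. A point of $P(b)$ can be separated from the MIR closure exactly by a linear mixed-integer program whose only integer variables are at most $(n+1)\lceil\log_2(2n^2\Delta+1)\rceil$ binary variables.*

**Proof** Let the point have integer-constrained part $x$ and slack vector $s$. Maximize $\tau(1-r)-ys$ subject to
$$(y-y')B=(0,\pi),\qquad \tau=\pi\operatorname{fr}(x)-\pi_0,\qquad r=\tau-ys+y's,$$
where $y,y'\ge0$, $0\le\tau,r\le1$, and $\pi,\pi_0$ are integral with $\|\pi\|_\infty\le n\Delta$ and $|\pi_0|\le n^2\Delta$.

The objective equals $\tau(1-\tau)-(1-\tau)ys-\tau y's$. If it is positive, then $0<\tau<1$, and $y-y'$ cuts the point by (5). Conversely, if the point is outside the closure, some $\mu\in G$ cuts it. Then $(y,y')=(\mu^+,\mu^-)$ gives a feasible solution with positive value.

Expand each $\pi_j+n\Delta$ and $\pi_0+n^2\Delta$ in binary. The only nonlinear terms are then products of a binary variable with $r\in[0,1]$, and these have exact linear formulations. ∎

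## 5 Sharpness

### 5.1 The size of the directions

The bound $n\Delta$ cannot be replaced by $cn\Delta$ for any constant $c<1$.

**Proposition 12** *For all integers $n\ge3$ and $\Delta\ge2$, there are an integral $n\times n$ matrix $A$ with entries in $[0,\Delta]$ and a rational vector $b$ with the following property. Every set that generates the split closure of $\{x:Ax\ge b\}$ contains a vector $\pi$ with $\|\pi\|_\infty\ge(n-2)(\Delta-1)+1$.*

**Proof** Take the rows
$$a_1=e_1,\qquad a_i=\Delta e_1+e_i\quad(1<i<n),\qquad a_n=e_1+\dots+e_{n-1}+\Delta e_n.$$
Put $\sigma=1/(6n)$ and $\epsilon=\sigma/\Delta$. Let $x=-\epsilon e_n$, $s=(\sigma,\dots,\sigma,2\Delta/3)$ and $b=Ax-s$.

Suppose that $\mu$ cuts $x$, and let $\pi=\mu A$. Then $\pi_n=\Delta\mu_n$ is nonzero, since $\pi x\notin\mathbb Z$. By (5), $2|\pi_n|/3<1$. As $-\mu$ also cuts $x$, we may assume that $\pi_n=1$. Then $\tau=1-\epsilon$, and the integrality of $\pi$ gives $\mu_i\in\mathbb Z-1/\Delta$ for all $i<n$.

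A negative $\mu_i$ would contribute at least $\sigma/(\Delta\epsilon)=1$ to $w_\tau(\mu)$. Hence $\mu_i\ge1-1/\Delta$ for all $i<n$, and
$$\pi_1=\mu_1+\Delta\sum_{1<i<n}\mu_i+\mu_n\ \ge\ (n-2)(\Delta-1)+1.$$
Finally, $(1-1/\Delta,\dots,1-1/\Delta,1/\Delta)$ is a multiplier of weight at most $(1/6+2/3)/(1-\epsilon)<1$. So $x$ lies outside the split closure, and Lemma 4 completes the proof. ∎

### 5.2 Rational circuits are necessary

The independence assumption below holds whenever the system includes a bound on each variable.

**Theorem 13** *For a real matrix $B$ with linearly independent columns, the following are equivalent.*

*(a) $B$ has rational circuits.*

*(b) Some finite set of multipliers describes the MIR closure of $P(b)$ for every $b\in\mathbb R^m$.*

*(c) Some finite set of directions generates the split closure of $P(b)$ for every $b\in\mathbb R^m$.*

**Proof** Theorem 9 shows that (a) implies (b). Lemmas 4 and 5 show that (b) implies (c).

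Suppose that (a) fails. Let $\nu$ be a circuit with support $S$ such that $a=\nu A$ is not a multiple of an integer vector. Scale $\nu$ so that some entry of $a$ equals $1$. Let $\Pi$ be any finite set of nonzero integer vectors.

A combination of the rows in $S$ that vanishes on the continuous variables is a multiple of $(0,a)$. Hence no vector $(0,g)$ with $g\in\Pi$ lies in the span of these rows. For each $g\in\Pi$, choose $d^g$ orthogonal to these rows with $gd^g_x=1$. Take $R>0$ with $\|Bd^g\|_\infty\le R$ for all $g\in\Pi$. Set $s_i=0$ for $i\in S$ and $s_i=R$ otherwise.

Since the columns of $B$ are independent, there is $\beta\ge2$ such that $\|Bd\|_\infty\le2R$ implies $\|d_x\|_1\le\beta$. Dirichlet's approximation theorem gives an integer $t\ge1$ and $\pi\in\mathbb Z^n$ with $\|\pi-ta\|_\infty<1/\beta$. The scaling of $a$ ensures that $\pi\ne0$. Choose $p=(v,x)$ with $\pi x=1/2$, and put $b=Bp-s$.

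For $g\in\Pi$, both $p+d^g$ and $p-d^g$ lie in $P(b)$. So $p\in P(b)^g$ by Lemma 2. On the other hand, every $d\in D_{1/2}(P(b),p)$ satisfies $|Bd|\le2s$ componentwise. It follows that $ad_x=\nu Bd=0$ and $\|d_x\|_1\le\beta$, whence $\pi d_x=(\pi-ta)d_x<1$. Thus $p\notin P(b)^\pi$, and $\Pi$ does not generate the split closure of $P(b)$. ∎

## 6 Two applications

### 6.1 Intersections with a strictly convex body

A *strictly convex body* $E\subseteq\mathbb R^n$ is a compact convex set with nonempty interior and no segment in its boundary $\partial E$. For $x\in E$, let $\operatorname{dep}(x)$ be the Euclidean distance from $x$ to $\partial E$. This function is concave on $E$. Following the approach of [8, 9], we first use finitely many cuts to remove the fractional boundary points.

**Lemma 14** *Let $E$ be a strictly convex body. There is a polytope $Q$ with $\bigcap_{j=1}^nE^{e_j}\subseteq Q\subseteq E$ and $Q\cap\partial E\subseteq\mathbb Z^n$.*

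**Proof** The midpoints of the segments in $E$ of length at least $1$ form a compact subset of $\operatorname{int}E$. So they have depth at least some $c>0$. By Lemma 2 and concavity, every $x\in E^{e_j}$ satisfies $\operatorname{dep}(x)\ge2c\operatorname{dist}(x_j,\mathbb Z)$. Let $F$ be the compact set of points of $E$ that satisfy these inequalities for all $j$. Then $F\cap\partial E$ is the finite set $Z=\mathbb Z^n\cap\partial E$.

For $z\in Z$, let $Y_z$ be the closure of
$$\big\{(x-z)/\|x-z\|_\infty\ :\ x\in F,\ 0<\|x-z\|_\infty\le1/2\big\}.$$
Each such $x$ has depth at least $2c\|x-z\|_\infty$. Hence the ball of radius $c$ about any point of $Y_z$ lies in the cone generated by $E-z$. The interior of this cone is the increasing union of the open sets $t(\operatorname{int}E-z)$, $t>0$. By compactness, there is $\delta\in(0,1/2]$ with $z+\delta Y_z\subseteq\operatorname{int}E$ for all $z\in Z$.

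The sets $z+\delta Y_z$, together with the points of $F$ at $\ell_\infty$-distance at least $\delta$ from every point of $Z$, form a compact subset of $\operatorname{int}E$. Enclose this subset in a polytope $Q_0\subseteq\operatorname{int}E$, and put $Q=\operatorname{conv}(Q_0\cup Z)$.

Every remaining point of $F$ is some $z\in Z$ or lies on a segment from $z$ to $z+\delta Y_z$. So $F\subseteq Q$. Since every boundary point of $E$ is extreme, $Q\cap\partial E=Z$. ∎

**Theorem 15** *Let $B$ have rational circuits, let $b\in\mathbb R^m$, and let $E\subseteq\mathbb R^n$ be a strictly convex body. The split closure of $K=\{(v,x)\in P(b):x\in E\}$ is generated by finitely many directions, which may depend on $b$ and $E$.*

**Proof** Take $Q$ from Lemma 14, and put $P_Q=\{(v,x)\in P(b):x\in Q\}$. Then $\bigcap_jK^{e_j}\subseteq P_Q\subseteq K$. If $P_Q$ is empty, the unit vectors generate the closure.

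Otherwise, $P_Q$ is the sum of its recession cone and the convex hull of a finite set $V$. Choose $\rho>0$ such that the $x$-part of every point of $V$ is integral or has depth at least $\rho$. We show that the unit vectors and the integer vectors $g$ with $\|g\|_\infty\le n\gamma+1/\rho$ generate the closure.

Let $p=(v,x)\in\bigcap_jK^{e_j}$, and suppose that $p\notin K^\pi$. Put $\tau=\operatorname{fr}(\pi x)$. By Lemma 2, the polyhedron
$$\{d_x : d\in D_\tau(P(b),p),\ \pi d_x=1\}$$
is disjoint from $D_\tau(E,x)$. The latter set is the intersection of the compact sets $D_\tau(E',x)$ over all polytopes $E'\supseteq E$, and this family is closed under finite intersections. So the polyhedron is disjoint from one of them. Describe the corresponding $E'$ by $Hx\ge f$, with rows of Euclidean norm $1$, and let $P'\supseteq K$ be obtained by adding these rows to $P(b)$. Then $p\notin(P')^\pi$.

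The results of Section 3 hold for real matrices, so they apply to $P'$. Some basic multiplier $(\mu,\eta)$ of $P'$ cuts $p$, where $\eta$ belongs to the rows of $H$. Its inequality (2) is violated by $p\in P_Q$. The left side of (2) is a nonnegative combination of slacks, so it does not decrease along recession directions of $P_Q$. Hence some $\hat p\in V$ also violates the inequality.

By Lemma 5, $(\mu,\eta)$ cuts $\hat p$, so the $x$-part of $\hat p$ is not integral. All rows of $H$ therefore have slack at least $\rho$ at $\hat p$, and (5) gives $\|\eta\|_1<1/\rho$.

The vector $\mu$ is basic for $B$ and satisfies $\mu C=0$. Decompose it as in (6) and write
$$(\mu,\eta)=\sum_j\lfloor\theta_j\rfloor(\nu^j,0)+\Big(\sum_j\operatorname{fr}(\theta_j)\nu^j,\ \eta\Big).$$
The last term is a difference of multipliers of $P'$, and so is a multiplier. Thus $(\mu,\eta)$ is a conformal sum of this term and copies of the multipliers $(\nu^j,0)$. By Lemma 6, one of them cuts $p$. Its direction $g$ satisfies $\|g\|_\infty\le n\gamma+1/\rho$, and $p\notin(P')^g\supseteq K^g$. ∎

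Since $E$ is bounded, each direction contributes only finitely many nontrivial disjunctions. The split closure of $K$ is therefore defined by finitely many disjunctions.

### 6.2 Two-stage systems

We call $B$ a *two-stage matrix of width $k$* if it satisfies the following conditions.

- Its entries are integers in $[-k,k]$.
- Its rows are partitioned into $N$ scenarios, each with at most $k$ rows.
- There are at most $k$ first-stage variables. Every other variable belongs to one scenario and occurs only there, and each scenario has at most $k$ such variables.

Variables of either kind may be integer or continuous. We write $T_j$ and $W_j$ for the coefficients of scenario $j$ on the first-stage variables and on its own variables. The last part of the next proof adapts the Graver complexity argument of Santos and Sturmfels [14].

**Theorem 16** *For every $k$ there is a number $\kappa$ such that each irreducible multiplier of a two-stage matrix of width $k$ is nonzero on at most $\kappa$ scenarios. For fixed $k$, therefore, one set of $O(N^\kappa)$ multipliers describes the MIR closure for all real right-hand sides.*

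**Proof** Let $\mu=(\mu^1,\dots,\mu^N)\in G$. We first bound its denominators. Let $q$ be the least common multiple of all nonzero determinants of order at most $k^2$ with integer entries in $[-k,k]$. Call scenario $j$ *special* if the rows of $W_j$ in the support of $\mu^j$ are dependent. For each special $j$, choose a nonzero $y^j$ supported on these rows with $y^jW_j=0$. Since $\mu$ is basic, the vectors $y^jT_j$ are linearly independent. So at most $k$ scenarios are special.

If $j$ is not special, then $q\mu^j$ is integral by Cramer's rule, because $\mu^jW_j$ is integral. Subtracting these scenarios from $\mu B$ shows that the special scenarios contribute a vector with entries in $q^{-1}\mathbb Z$. They use at most $k^2$ rows, which are independent. A second application of Cramer's rule shows that $q^2\mu$ is integral.

Let $L_j$ be the lattice of vectors $y$ with entries in $q^{-2}\mathbb Z$ such that $yW_j$ vanishes on continuous columns and is integral on integer columns. By Dickson's lemma, $L_j$ has finitely many $\sqsubseteq$-minimal nonzero elements. Write each $\mu^j$ as a conformal sum of such elements, and call the terms *pieces*.

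Assign to a piece $y$ of scenario $j$ the class of $yT_j$ modulo the integer vectors that vanish on the continuous first-stage variables. Only finitely many pairs $(T_j,W_j)$ and patterns of integer variables are possible. The classes therefore lie in a finite set that depends only on $k$. They sum to zero, because $\mu$ is a multiplier.

No proper nonempty subfamily of the pieces has classes summing to zero, since it would give a multiplier $\mu'\sqsubseteq\mu$ other than $0$ and $\mu$. Hence the vector counting the pieces in each class is minimal among the nonzero counting vectors with zero sum. By Dickson's lemma, there are finitely many such minimal vectors. So the number of pieces is at most some $\kappa$ depending only on $k$.

There are $O(N)$ possible pieces, which gives $|G|=O(N^\kappa)$. Theorem 9 completes the proof. ∎
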